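# Convergence of a Wei-Yao-Liu Conjugate Gradient Algorithm on Nonsmooth Subanalytic Functions without Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract** We apply a truncated Wei-Yao-Liu conjugate gradient method with the Zhang-Hager nonmonotone Armijo search directly to a locally Lipschitz subanalytic function, which need not be convex. Each iteration uses one arbitrary Clarke subgradient and solves no proximal subproblem. Suppose that the iterates are bounded, that the trial steps are clipped to nonsummable radii $\delta_k\downarrow0$, and that the memory of the search tends to infinity more slowly than every positive power of $1/\delta_k$. We prove that the whole sequence then converges to a Clarke stationary point. For one fixed choice of parameters, the error is $O(e^{-ck/\ln k})$ if the limit is a smooth nondegenerate minimizer, or a sharp minimizer that is not hit exactly. With a constant averaging weight $\rho\in(0,1)$ and no clipping, bounded iterates converge to a point with stationarity residual $O(\sqrt{1-\rho})$, and this order is exact. The main tool is a nonsmooth descent lemma whose error depends on the longest step and not on the number of steps.

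**Keywords** Nonsmooth nonconvex minimization, Wei-Yao-Liu conjugate gradient algorithm, Nonmonotone line search, Łojasiewicz inequality, Convergence of iterates.

## 1. Introduction

The subject of this paper is the problem

$$\min_{x\in R^n} f(x), \tag{1}$$

where $f:R^n\to R$ is locally Lipschitz and has a subanalytic graph. This class contains the locally Lipschitz semialgebraic functions. It also contains every function built from real analytic functions by finitely many sums, products, maxima, minima and compositions. A point $x$ is *stationary* if $0\in\partial f(x)$, where $\partial f$ is the Clarke subdifferential.

Gradient methods with a monotone line search can stall at a nonstationary kink, even for convex $f$ [3, 22]. Conjugate gradient methods for (1) therefore use special searches that aggregate subgradients [5, 22], or, in the convex case, work with the Moreau-Yosida regularization [15, 16, 23]. The second route needs a nonsmooth minimization for each function value. Hu, Liu and Wang [15] combine it with the Wei-Yao-Liu (WYL) parameter [21] and the Zhang-Hager search [24], and show that accumulation points are optimal. Without regularization, nonmonotone searches have been analyzed for upper-$C^2$ functions [2, 17], a class that excludes $|x|$, and for convex functions with prescribed tolerances [14].

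Convergence of the whole sequence is a harder question. For smooth line search methods and for proximal methods, the Łojasiewicz inequality shows that the path has finite length [1, 4, 18]. An explicit method zigzags across kinks, and its path can have infinite length (Example 4.2). For prescribed vanishing step sizes, Davis et al. [11] proved stationarity of accumulation points. Lai and Song [19, 20] proved convergence of bounded sequences for step sizes of order $1/k$, also with momentum; see also [9]. A subgradient method with such step sizes cannot have error $o(1/k)$ at a sharp minimizer. We know of no convergence theorem for the whole sequence, on the class (1), when the steps of a gradient or conjugate gradient method come from Armijo backtracking.

This paper proves such a theorem. It keeps two ingredients of [15], the nonnegative conjugate parameter and the averaged reference value, and removes the regularization. For bounded iterates, the algorithm has the following properties.

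1. With clipped trial steps and slowly growing memory, as specified in (15), the whole sequence converges to a stationary point (Theorem 3.1).
2. If the clipping radii are $\delta_0(k+1)^{-\omega}$ with $0<\omega<1$, convergence is nearly linear at smooth nondegenerate minimizers and at sharp minimizers that are not hit exactly (Theorem 3.2).
3. With a constant weight $\rho\in(0,1)$ and no clipping, the limit has relative stationarity residual at most $\sqrt{(1+2\sigma)(1-\rho)}$, where $\sigma$ is the Armijo constant (Theorem 3.3). This bound is exact up to the factor $\sqrt{3-2\rho}$ (Example 4.1).

As in [19], we bound displacement instead of length. The way we bound it is different: we count the scales at which semismoothness fails, and we use no projections onto strata.

Section 2 collects the facts from nonsmooth analysis and tame geometry. Section 3 states the algorithm and proves the theorems. Section 4 gives two examples, and Section 5 concludes.

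## 2. Preliminaries

Fix a closed ball $X$. Let $X^+$ be the concentric ball whose radius is larger by one, and let $L\ge1$ bound the norms of all subgradients on $X^+$. "Definable" means globally subanalytic. The graphs of $f$ and $\partial f$ over $X^+$ are definable, and definability is preserved by first-order formulas [7, 12].

**Proposition 2.1** ([10])
The map $\partial f$ is upper semicontinuous, with nonempty compact convex values. If all subgradients on a convex set have norm at most $G$, then $f$ is $G$-Lipschitz there.

Consequently, if $0<\gamma<\operatorname{dist}(0,\partial f(\bar x))$ and $G>\max_{g\in\partial f(\bar x)}\|g\|$, there is a unit vector $v$ such that

$$\|g\|\le G,\qquad v^Tg\ge\gamma \tag{2}$$

for all subgradients $g$ at points near $\bar x$. One takes for $v$ the direction of the shortest element of $\partial f(\bar x)$.

**Proposition 2.2**
(i) [12] In a definable family of subsets of $R$, the number of connected components is bounded. In a definable family of real functions of one variable, each domain splits into a bounded number of points and open intervals on which the function is $C^1$ and monotone. A definable family of nonempty sets has a definable selection.

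(ii) [12] If $\varphi:(0,1]\to(0,\infty)$ is definable, then $t^N<\varphi(t)<t^{-N}$ for some integer $N$ and all small $t$.

(iii) [11, Theorem 5.8] If $z$ is a $C^1$ curve in $X$, then for almost every $r$ we have $(f\circ z)'(r)=g^Tz'(r)$ for all $g\in\partial f(z(r))$.

(iv) [7] For each $f^*\in R$ there are $c,h_0>0$ and $\theta_0\in[0,1)$ such that $\|g\|\ge c(f(x)-f^*)^{\theta_0}$ whenever $x\in X$, $0<f(x)-f^*\le h_0$ and $g\in\partial f(x)$.

Let $y\in X$ and $\eta\in(0,1]$. We call a radius $r>0$ *bad* for $(y,\eta)$ if there are $x\in X$ and $g\in\partial f(x)$ with

$$\|x-y\|=r,\qquad |g^T(x-y)-f(x)+f(y)|>\eta r .$$

All other radii are *good*. Semismoothness of tame functions [6] says that small radii are good for each fixed $y$. The next result is uniform in $y$. The idea of counting bad scales is familiar from quantitative stratification [8].

**Proposition 2.3**
There is an integer $M\ge1$ with the following property for all $y\in X$ and $\eta\in(0,1]$. The half-line $(0,\infty)$ splits into at most $M$ intervals, possibly single points, each entirely good or entirely bad. Every interval $[r',r'']$ of bad radii satisfies $r''/r'\le M\eta^{-M}$. In particular, for fixed $(y,\eta)$ all small radii are good.

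*Proof*
The bad sets form a definable family, so the number of intervals is bounded. Choose $x(r)$ and $g(r)$ witnessing that $r$ is bad, definably in $(y,\eta,r)$. Put

$$w(r)=\frac{x(r)-y}{r},\qquad \psi(r)=\frac{f(x(r))-f(y)}{r}.$$

Then $\|w\|=1$ and $|\psi|\le L$. By Proposition 2.2(iii), $\psi+r\psi'=g^Tw+rg^Tw'$ for almost every bad $r$. Hence

$$\eta<|g^Tw-\psi|\le r\,(|\psi'|+L\|w'\|).$$

The function $\psi$ and the coordinates of $w$ are bounded and have a bounded number of monotone pieces. So the integral of $|\psi'|+L\|w'\|$ over the bad set is at most a constant $C_0$ independent of $(y,\eta)$. It follows that $\eta\ln(r''/r')\le C_0$ for every bad interval.

Let $\varphi(\eta)$ be the supremum of $1$ and of all these ratios $r''/r'$, over all $y\in X$. It is finite, definable and nonincreasing. Proposition 2.2(ii) gives $\varphi(\eta)\le M\eta^{-M}$ on $(0,1]$ for large $M$. □

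**Proposition 2.4**
For each $f^*\in R$ there are $\theta\in[1/2,1)$, $h_0\in(0,1]$ and an integer $N\ge2$ with the following property. If $x\in X$ and $h=f(x)-f^*\in(0,h_0]$, then some unit vector $v$ satisfies

$$v^Tg\ge h^\theta\qquad\text{for all } g\in\partial f(z),\ \|z-x\|\le h^N. \tag{3}$$

*Proof*
In Proposition 2.2(iv), take a rational $\theta\in(\max\{\theta_0,1/2\},1)$ and decrease $h_0$ so that $\|g\|\ge2h^\theta$. Let $R(h)$ be the supremum of the radii in $(0,1]$ that can replace $h^N$ in (3) for all $x\in X$ with $f(x)=f^*+h$. This level set is compact, so Proposition 2.1 and a finite covering give $R(h)>0$. The function $R$ is definable. Hence $R(h)>h^N$ for some $N\ge2$ and all small $h$. □

## 3. Algorithm

The WYL parameter [21] is

$$\beta_k^{WYL}=\frac{g_k^T\big(g_k-\frac{\|g_k\|}{\|g_{k-1}\|}g_{k-1}\big)}{\|g_{k-1}\|^2}.$$

It is nonnegative by the Cauchy-Schwarz inequality.

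**Algorithm 3.1.** WYL Conjugate Gradient Algorithm without Regularization.

**Step 0:** Choose $x_0\in R^n$, $J_0>f(x_0)$, $E_0\ge1$, $\sigma\in(0,1)$, $\xi\in(0,1]$ and $0<\underline s\le\bar s$. Choose weights $\rho_k\in[\underline\rho,1]$ with $\underline\rho>0$, and nonincreasing radii $\delta_k\in(0,\infty]$. Set $k=0$.

**Step 1:** Take any $g_k\in\partial f(x_k)$. Stop if $g_k=0$.

**Step 2:** Let $d_0=-g_0$ and, for $k\ge1$,

$$d_k=-g_k+\beta_kd_{k-1},\qquad \beta_k=\min\Big\{\beta_k^{WYL},\ 1,\ (1-\xi)\frac{\|g_k\|}{\|d_{k-1}\|}\Big\}. \tag{4}$$

**Step 3:** Take any $\hat s_k\in[\underline s,\bar s]$ and put $s_k=\min\{\hat s_k,\delta_k/\|d_k\|\}$. Let $\alpha_k=2^{-i_k}s_k$, where $i_k$ is the least nonnegative integer for which

$$f(x_k+\alpha_kd_k)\le J_k+\sigma\alpha_kg_k^Td_k. \tag{5}$$

**Step 4:** Let $x_{k+1}=x_k+\alpha_kd_k$ and

$$E_{k+1}=\rho_kE_k+1,\qquad J_{k+1}=\frac{\rho_kE_kJ_k+f(x_{k+1})}{E_{k+1}}. \tag{6}$$

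Increase $k$ by one and return to Step 1.

**Remarks.**

(i) Formulas (5) and (6) are those of Zhang and Hager [24]. We call $E_k$ the *memory*. We start with $J_0>f(x_0)$ because $-g_0$ need not be a descent direction.

(ii) The bound $\|\beta_kd_{k-1}\|\le(1-\xi)\|g_k\|$ is derived in [15] from a step restriction involving a Lipschitz constant of the gradient. No such constant exists here, so we truncate. The proofs use only that $\beta_k$ is nonnegative and at most the last two entries of the minimum in (4). The choice $\xi=1$ gives the subgradient direction.

(iii) The choice $\delta_k\equiv\infty$ means no clipping.

The following is assumed throughout this section.

**Assumption A.** (i) $f$ is locally Lipschitz and subanalytic.

(ii) The algorithm does not stop, and the iterates lie in a closed ball $X$.

Boundedness holds, for example, if $\{f\le J_0\}$ is bounded. We write

$$f_k=f(x_k),\qquad t_k=\|x_{k+1}-x_k\|,\qquad e_k=J_k-f_k,\qquad u_k=J_k-f_{k+1},$$

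and call $e_k$ the *slack*. The letters $c$ and $C$ denote positive constants that do not depend on the iteration and may change from line to line.

**Lemma 3.1**
The line search terminates, $e_k>0$, and the following hold.

(a) $\xi\|g_k\|\le\|d_k\|\le2\|g_k\|$ and $g_k^Td_k\le-\xi\|g_k\|^2$.

(b) $J_k-J_{k+1}=u_k/E_{k+1}$, $\ \tfrac12\underline\rho\,u_k\le e_{k+1}\le u_k$, and

$$u_k\ge\sigma\xi\alpha_k\|g_k\|^2\ge\frac{\sigma\xi}{2}\|g_k\|t_k\ge\frac{\sigma\xi}{4\bar s}t_k^2 .$$

(c) If $i_k\ge1$ and all subgradients on the segment $[x_k,x_k+2\alpha_kd_k]$ have norm at most $G$, then $u_k\le(1+2\sigma)Gt_k$ and $e_k\le4Gt_k$.

*Proof*
Part (a) follows from $\|d_k+g_k\|\le(1-\xi)\|g_k\|$. If $e_k>0$, continuity shows that (5) holds for small steps. By (6), $e_{k+1}=(1-1/E_{k+1})u_k$, and $E_{k+1}\ge1+\underline\rho$. Together with (5) and (a), this gives (b) and $e_{k+1}>0$.

In case (c) the step $2\alpha_k$ was rejected, so

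$$J_k-2\sigma Gt_k<f(x_k+2\alpha_kd_k)\le f_{k+1}+Gt_k .$$

This bounds $u_k$, and $e_k\le u_k+Gt_k$. □

Thus $J_k$ decreases strictly and is bounded below. Subtracting a constant from $f$, we assume from now on that $J_k\downarrow0$. We take $\theta,h_0,N$ from Proposition 2.4 with $f^*=0$. Part (b) also gives

$$J_{k-1}-J_k\ge e_k/E_k. \tag{7}$$

The next two proofs use an elementary fact. If $z_j\ge\eta+\beta_jz_{j-1}$ with $\eta>0$ and $0\le\beta_j\le1$, then $z_j$ gains at least $\eta$ per step while it is negative, and it stays nonnegative once it is so.

**Lemma 3.2**
Let $0<\gamma_1<\gamma$, and let $g_j$ satisfy (2) for $a\le j<b$. Then

$$t_j\le\frac{G}{\gamma_1}\,v^T(x_j-x_{j+1})\qquad\text{for } a+\frac{4G}{\gamma-\gamma_1}\le j<b .$$

*Proof*
Put $z_j=-v^Td_j-(\gamma_1/G)\|d_j\|$. Then $z_a\ge-4G$, and (4) gives $z_j\ge\gamma-\gamma_1+\beta_jz_{j-1}$. So $z_j\ge0$ in the stated range. Multiply by $\alpha_j$. □

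The following lemma is the key step. It says that the iterates cannot approach a point across many scales unless $f$ decreases at nearly the rate $\gamma$.

**Lemma 3.3**
Let $0<\eta\le1$, $\gamma\ge3\eta$, $A\ge1$, $\tau>0$ and $\nu=\lceil4L/\eta\rceil$. Let $a<m$ and $r_j=\|x_j-x_m\|$. Suppose that, for some unit vector $v$ and all $a\le j<m$,

$$v^Tg_j\ge\gamma,\qquad f_j-f_m\le(\gamma-3\eta)r_j,\qquad r_j\le A\max\{r_{j+1},\tau\}. \tag{8}$$

Then $r_a\le\Theta\tau$, where $\Theta=\big(2LM\eta^{-M-1}A^{\nu+1}\big)^M$.

*Proof*
Put $y=x_m$ and consider the convex function

$$\Psi(x)=\|x-y\|-(1-\eta/\gamma)\,v^T(x-y).$$

Since $\gamma\le L$, we have $(\eta/L)\|x-y\|\le\Psi(x)\le2\|x-y\|$. If $r_j>0$ is good for $(y,\eta)$, then (8) gives

$$g_j^T\nabla\Psi(x_j)\le\frac{f_j-f_m}{r_j}+\eta-(\gamma-\eta)\le-\eta. \tag{9}$$

We may assume $r_a>\tau$. Let $[r',r'']\subset[\tau,r_a)$ consist of good radii. Let $l$ be the first index after $a$ with $r_l<r'$, and let $i\ge a$ be the last index before $l$ with $r_i>r''$. Then (9) holds for $i<j<l$.

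For these $j$ put $z_j=d_j^T\nabla\Psi(x_j)$, so that $z_j\ge-4L$. Since $x_j-x_{j-1}=\alpha_{j-1}d_{j-1}$, monotonicity of $\nabla\Psi$ gives $d_{j-1}^T\nabla\Psi(x_j)\ge z_{j-1}$. Because $\beta_j\ge0$, it follows from (4) and (9) that

$$z_j\ge\eta+\beta_jz_{j-1}\qquad(i+1<j<l).$$

Hence $z_j\ge0$ for $i+\nu+1\le j<l$. By convexity, $\Psi(x_{j+1})\ge\Psi(x_j)$ for these $j$.

Let $j^*=\min\{l,i+\nu+1\}$. Then $\Psi(x_{j^*})\le\Psi(x_l)\le2r'$, so $r_{j^*}\le2Lr'/\eta$. The last condition in (8) now yields

$$r''<r_i\le A^{\nu+1}\max\{r_{j^*},r'\}\le\frac{2L}{\eta}A^{\nu+1}r' .$$

This bounds the endpoint ratio of every good interval in $[\tau,r_a)$. Proposition 2.3 bounds the ratio of every bad interval, and there are at most $M$ intervals in all. Multiplying the ratios proves the lemma. □

We deduce the descent lemma. It holds for arbitrary positive step sizes, and its error term does not grow with $b-a$.

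**Lemma 3.4**
After increasing $N$, the following holds. If $0<\gamma\le1$, $\|v\|=1$, and $v^Tg_j\ge\gamma$ and $t_j\le\tau$ for $a\le j<b$, then

$$f_b\le f_a-\frac\gamma2\|x_b-x_a\|+N\gamma^{-N}\tau. \tag{10}$$

*Proof*
Let $m\in\{a,\dots,b\}$ maximize $f_m+\frac\gamma2\|x_m-x_a\|$, and put $r_j=\|x_j-x_m\|$. The triangle inequality gives $f_j-f_m\le\frac\gamma2r_j$ for $a\le j\le m$. Take $\eta=\gamma/6$ and $\nu=\lceil4L/\eta\rceil$. Then

$$r_j\le r_{j+1}+\tau\le(1+1/\nu)\max\{r_{j+1},\nu\tau\}.$$

If $m>a$, apply Lemma 3.3 with $A=1+1/\nu$ and with $\nu\tau$ in place of $\tau$. Since $A^{\nu+1}\le4$, we get $r_a\le C\gamma^{-M(M+1)-1}\tau$. This is also true if $m=a$. Finally,

$$f_b+\tfrac\gamma2\|x_b-x_a\|\le f_m+\tfrac\gamma2r_a\le f_a+(L+1)r_a .$$

This proves (10) for large $N$. Increasing $N$ does not affect (3). □

The next lemma shows that the slack cannot collapse away from stationary points.

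**Lemma 3.5**
Let $0<\gamma\le G$ satisfy

$$(1+2\sigma)\,G^2\limsup_{k\to\infty}\frac1{E_k}<\gamma^2 .$$

Let $K$ be an infinite set of indices. For each $k\in K$, suppose that (2) holds, with a unit vector $v=v_k$, for all subgradients on the ball with center $x_k$ and radius $R_k\in(0,1]$. If $\inf_KR_k>0$ or $\inf_j\|g_j\|>0$, then

$$\inf_{k\in K}\frac{e_k}{\min\{R_k,\delta_k\}}>0 .$$

*Proof*
Otherwise, after passing to a subset of $K$, we have $e_k=\varepsilon_k^2\min\{R_k,\delta_k\}$ with $\varepsilon_k\to0$. Choose $\eta\in(0,1]$ so small that $\gamma_1=\gamma-3\eta>\eta$ and

$$(1+2\sigma)G^2/E_j\le\gamma_1(\gamma_1-\eta)\qquad\text{for all large } j. \tag{11}$$

As in Ekeland's principle [13], let $m=m(k)$ minimize $e_j+\varepsilon_k\|x_j-x_k\|$ over $0\le j\le k$. With $r_j=\|x_j-x_m\|$ we have

$$e_m\le e_k,\qquad\|x_m-x_k\|\le\varepsilon_kR_k,\qquad e_j\ge e_m-\varepsilon_kr_j\quad(j\le m). \tag{12}$$

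Every $e_j$ is positive and $e_m\to0$, so $m\to\infty$. Fix an integer $\ell\ge4G/(3\eta)$. All statements below hold for sufficiently large $k\in K$.

We first show that the search backtracks at every $j$ with $m-2\ell\le j<m$. By Lemma 3.1(b),

$$e_j\le Ce_{j+1}+Lt_j,\qquad t_j\le C\min\{\sqrt{e_{j+1}},\ e_{j+1}/\|g_j\|\}.$$

Under either hypothesis, backward induction from $e_m=o(R_k)$ gives $e_j,t_j=o(R_k)$ for these $j$. So the segments $[x_j,x_j+2\alpha_jd_j]$ lie in the ball on which (2) holds. In particular $\|g_j\|\ge\gamma$, and there is $Q\ge1$, independent of $\ell$ and $k$, with

$$t_j\le Qe_{j+1},\qquad e_j\le Qe_{j+1}.$$

Hence $t_j\le Q^{2\ell}\varepsilon_k^2\min\{1,\delta_k\}$. A step with $i_j=0$ would have $t_j\ge\min\{\underline s\xi\gamma,\delta_k\}$. Therefore $i_j\ge1$, and Lemma 3.1(c) applies.

Next we verify (8) with $a=m-\ell$. Put $\Lambda_j=\sum_{i=j}^{m-1}t_i$. Lemma 3.2 gives

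$$r_j\le\Lambda_j\le(G/\gamma_1)r_j\qquad(a\le j<m). \tag{13}$$

By Lemma 3.1 and (11)-(13),

$$f_j-f_m=\sum_{i=j}^{m-1}\frac{u_i}{E_{i+1}}+e_m-e_j\le\frac{\gamma_1(\gamma_1-\eta)}{G}\Lambda_j+\varepsilon_kr_j\le\gamma_1r_j .$$

For $j\le m-2$ we have $t_j\le Qe_{j+1}\le4GQt_{j+1}$. With (13), this gives $r_j\le Ar_{j+1}$ for $A=1+4G^2Q/\gamma_1$. So (8) holds with $\tau=t_{m-1}$, and Lemma 3.3 yields

$$r_a\le\Theta t_{m-1}\le\Theta Qe_m ,$$

where $\Theta$ is independent of $\ell$ and $k$.

On the other hand, (12) and Lemma 3.1(c) give $e_m\le4Gt_j+\varepsilon_k\Lambda_a$ for $a\le j<m$. Summing over these $\ell$ indices,

$$\ell e_m\le(4G+\ell\varepsilon_k)\Lambda_a\le\frac{5G^2}{\gamma_1}\Theta Q\,e_m .$$

This is false if $\ell$ was chosen large enough. □

The last lemma follows the usual Łojasiewicz argument for averaged searches (compare [18]), keeping track of the memory.

**Lemma 3.6**
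For all sufficiently large $a$ and all $b>a$,

$$\sum_{k=a}^{b-1}t_k\le C\,J_{a-1}^{1-\theta}\max_{a\le k\le b}E_k. \tag{14}$$

*Proof*
Let $J_{k-1}\le h_0$ and put $D_k=J_k^{1-\theta}-J_{k+1}^{1-\theta}$. Concavity and Lemma 3.1(b) give $u_kJ_k^{-\theta}\le CE_{k+1}D_k$.

If $f_k\ge J_k/2$, then (3) gives $\|g_k\|\ge J_k^\theta/2$, so $t_k\le Cu_kJ_k^{-\theta}$.

If $f_k<J_k/2$, then (7) gives $J_{k-1}\ge(1+\frac1{2E_k})J_k$, so $J_k^{1-\theta}\le CE_kD_{k-1}$. Since $\theta\ge1/2$ and $J_k\le1$,

$$t_k\le C\sqrt{u_k}\le C\big(u_kJ_k^{-1/2}+J_k^{1/2}\big)\le C\big(u_kJ_k^{-\theta}+J_k^{1-\theta}\big).$$

In both cases $t_k\le C(E_kD_{k-1}+E_{k+1}D_k)$. Summation gives (14). □

We can now prove the main theorem. Its parameter conditions, for finite radii $\delta_k$, are

$$\delta_k\to0,\qquad\sum_k\delta_k=\infty,\qquad E_k\to\infty,\qquad\frac{\ln E_k}{\ln(1/\delta_k)}\to0. \tag{15}$$

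They involve no information about $f$, and they allow the radii to decrease arbitrarily slowly. One admissible choice is

$$\delta_k=(k+1)^{-1/2},\qquad E_0=1,\qquad\rho_k=1-\frac1{\ln(k+3)}. \tag{16}$$

Indeed, $E_k\le\ln(k+3)$ by induction, and $\rho_k\to1$ implies $E_k\to\infty$.

**Theorem 3.1**
Let Assumption A and (15) hold. Then $\{x_k\}$ converges to a point $\bar x$ with $0\in\partial f(\bar x)$. If $f$ is also convex, $\bar x$ solves (1).

*Proof*
We first prove convergence. Put $V_k=\max\{f_k,0\}^{1-\theta}$ and $C_1=4/(1-\theta)$. The sets

$$I_p=\{k:\ 2^{-p-1}<\delta_k\le2^{-p}\}$$

are consecutive finite intervals of integers, possibly empty. Fix a large $p$ with $I_p\ne\emptyset$, and put

$$\tau=2^{-p},\qquad\zeta=\tau^{1/(2N+2)},\qquad\bar E=2\max_{k\in I_p}E_k .$$

For $k\in I_p$ we have $t_k\le\tau$, $J_{k-1}\le h_0$ and $E_{k+1}\le\bar E$. By (15), $\bar E=2^{o(p)}$. We claim that, whenever $\{a,\dots,b-1\}\subset I_p$,

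$$\|x_b-x_a\|\le C_1(V_a-V_b)+Cp\bar E\zeta^{1-\theta}. \tag{17}$$

Cut the path from $a$ to $b$ into consecutive pieces. A piece that begins at $i<b$ ends at the index $l$ defined as follows.

- Type 1: if $J_i\le2\zeta$, let $l=b$.
- Type 2: if $J_i>2\zeta$ and $f_i<\zeta$, let $l=i+1$.
- Type 3: if $J_i>2\zeta$ and $f_i\ge\zeta$, let $l$ be the first index in $(i,b]$ with $\|x_l-x_i\|>\zeta^N$. If there is none, let $l=b$ and call the piece incomplete.

Consider a complete piece of type 3, and put $\gamma=f_i^\theta\in[\zeta,1]$. By (3), some unit vector $v$ satisfies $v^Tg_j\ge\gamma$ for $i\le j<l$. For large $p$, the error term in (10) satisfies

$$N\gamma^{-N}\tau\le N\zeta^{N+2}\le\tfrac14\gamma\zeta^N\le\tfrac14\gamma\|x_l-x_i\| .$$

Hence $f_i-f_l\ge\frac\gamma4\|x_l-x_i\|$. Also $f_l\ge\zeta-L(\zeta^N+\tau)>0$. By concavity,

$$V_i-V_l\ge(1-\theta)f_i^{-\theta}(f_i-f_l)\ge\|x_l-x_i\|/C_1. \tag{18}$$

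For every other piece we bound the cost $\|x_l-x_i\|+C_1|V_l-V_i|$, using $|V_l-V_i|\le(L\|x_l-x_i\|)^{1-\theta}$ for types 2 and 3.

There is at most one incomplete piece. Its displacement is at most $\zeta^N$, so its cost is at most $C\zeta^{1-\theta}$.

A piece of type 2 has displacement at most $\tau$, so it also costs at most $C\zeta^{1-\theta}$. It has $e_i>J_i/2$, so (7) gives $J_{i-1}\ge(1+\frac1{2\bar E})J_i$. Since $2\zeta<J_i<J_{a-1}\le1$, there are at most $C\bar E\ln(1/\zeta)\le Cp\bar E$ such pieces.

There is at most one piece of type 1. Apply Lemma 3.6 from the index $i+1$ to see that its length is at most $\tau+C\bar E(2\zeta)^{1-\theta}$. Along it $0\le V_k\le(2\zeta)^{1-\theta}$. So its cost is at most $C\bar E\zeta^{1-\theta}$.

Adding these bounds to (18) proves (17). The last term of (17) is at most $C2^{-cp}$, because $\bar E=2^{o(p)}$. Now let $a\in I_p$ and let $b>a$ be arbitrary. Summing (17) over the blocks between them gives

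$$\|x_b-x_a\|\le C_1V_a+C2^{-cp}\le C_1J_a^{1-\theta}+C2^{-cp}.$$

The right side tends to zero as $a\to\infty$. So $\{x_k\}$ converges to some $\bar x$.

Suppose that $0\notin\partial f(\bar x)$. Then (2) holds near $\bar x$ for some $v,\gamma,G$. Lemma 3.5, with a constant radius, gives $e_k\ge c\delta_k$ for large $k$. For such $k$, either $i_k=0$ and $t_k=\delta_k$, or $i_k\ge1$ and $t_k\ge e_k/(4G)$. Hence $\sum t_k=\infty$. But Lemma 3.2 and the convergence of $v^Tx_k$ give $\sum t_k<\infty$. This contradiction proves stationarity, which is optimality if $f$ is convex. □

The same algorithm converges rapidly to well-conditioned minimizers, whether they are smooth or not.

**Theorem 3.2**
In Theorem 3.1, let $\delta_k=\delta_0(k+1)^{-\omega}$ with $0<\omega<1$. Suppose that one of the following holds.

(a) $f(x)-f(\bar x)\ge\mu\|x-\bar x\|$ near $\bar x$ for some $\mu>0$, and $x_k\ne\bar x$ for all $k$.

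(b) $f$ is $C^2$ near $\bar x$ and $\nabla^2f(\bar x)$ is positive definite.

Then there are $c,C>0$ such that

$$\|x_k-\bar x\|\le C\exp\Big(-c\sum_{j<k}\frac1{E_j}\Big).$$

For the choice (16), this is $O(e^{-ck/\ln k})$.

*Proof*
Since $E_k\le E_0+k$, (7) gives $\liminf e_k=0$. Hence $f(\bar x)=\lim J_k=0$. We show that, for large $k$,

$$e_k+u_k\ge c\min\{J_k,\ \delta_k\sqrt{J_k}\}. \tag{19}$$

This is clear if $f_k<J_k/2$, so assume $f_k\ge J_k/2$.

In case (a), Proposition 2.3 gives $g^T(x-\bar x)\ge\frac34\mu\|x-\bar x\|$ for $x$ near $\bar x$ and $g\in\partial f(x)$. In particular $\inf_j\|g_j\|>0$. Put

$$v_k=\frac{x_k-\bar x}{\|x_k-\bar x\|},\qquad R_k=\frac{\mu}{8L}\|x_k-\bar x\| .$$

If $\|x-x_k\|\le R_k$, the unit vector along $x-\bar x$ is within $\mu/(4L)$ of $v_k$. So (2) holds on this ball with $\gamma=\mu/2$ and $G=L$. Lemma 3.5 gives $e_k\ge c\min\{\|x_k-\bar x\|,\delta_k\}$. Since $\|x_k-\bar x\|\ge f_k/L\ge J_k/(2L)$, (19) follows.

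In case (b), $\|g_k\|^2\ge cf_k\ge cJ_k/2$. Let $L'$ be a Lipschitz constant of $\nabla f$ near $\bar x$. If $i_k\ge1$, Taylor's formula at the rejected point and $J_k>f_k$ give $\alpha_k\ge(1-\sigma)\xi/(4L')$. Thus $\alpha_k\ge\min\{c,\delta_k/\|d_k\|\}$ in all cases, and Lemma 3.1 gives (19).

By (7) and Lemma 3.1(b), $J_{k-1}-J_{k+1}\ge(e_k+u_k)/(2E_k)$. With $y_k=\sqrt{J_k}$, (19) therefore implies

$$y_{k-1}\ge y_{k+1}+\frac c{E_k}\min\{y_{k+1},\delta_k\}. \tag{20}$$

Here $E_k=k^{o(1)}$. Summing (20) over the indices $j\in[k/2,k)$ shows that at most $k^{\omega+o(1)}$ of them have $y_{j+1}\ge\delta_j$. The others have $y_{j-1}\ge(1+k^{-o(1)})y_{j+1}$. Multiplying these inequalities gives $y_k\le\exp(-k^{1-o(1)})$.

So the minimum in (20) equals $y_{k+1}$ for all large $k$. Multiplying once more gives $J_k\le C\exp(-c\sum_{j<k}1/E_j)$. In both cases $\|x_k-\bar x\|^2\le Cf_k\le CJ_k$ for large $k$, which completes the proof. □

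Finally we treat a constant weight, as used in [15], without clipping.

**Theorem 3.3**
Let Assumption A hold, with $\delta_k\equiv\infty$ and $\rho_k\equiv\rho\in(0,1]$.

(i) If $\rho<1$, then $\sum t_k<\infty$, and the limit $\bar x$ satisfies

$$\operatorname{dist}(0,\partial f(\bar x))\le\sqrt{(1+2\sigma)(1-\rho)}\ \max_{g\in\partial f(\bar x)}\|g\|. \tag{21}$$

(ii) If $\rho=1$ and $Y$ is a compact set containing no stationary point, then $\{k:x_k\in Y\}$ has density zero. In particular, some accumulation point is stationary.

*Proof*
(i) Here $E_k\to1/(1-\rho)$. Lemma 3.6 gives finite length, and (7) gives $e_k\to0$. If (21) fails, Proposition 2.1 provides $v,\gamma,G$ such that (2) holds near $\bar x$ and $(1+2\sigma)(1-\rho)G^2<\gamma^2$. Lemma 3.5 then gives $\inf e_k>0$, a contradiction.

(ii) Here $E_k=E_0+k$. Let $K=\{k:x_k\in Y\}$, which we may assume infinite. If $\inf_Ke_k=0$, some subsequence has $e_k\to0$ and converges to a nonstationary point. This contradicts Lemma 3.5. So $\inf_Ke_k>0$, and (7) gives $\sum_{k\in K}1/(E_0+k)<\infty$. By Kronecker's lemma, $K$ has density zero.

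The stationary set is closed. If no accumulation point were stationary, a tail of the sequence would lie in such a set $Y$, which is impossible. □

## 4. Examples

Both examples can be checked by hand and use $\xi=1$. The first shows that bounded memory does not give stationarity and that (21) is nearly exact.

**Example 4.1**
Let $\rho_k\equiv\rho\in(0,1)$, $E_0=1/(1-\rho)$ and $\delta_k\equiv\infty$. Choose $\gamma>0$ in the nonempty range

$$\sigma(1-\rho)<\gamma^2<\frac{(1+2\sigma)(1-\rho)}{3-2\rho}. \tag{22}$$

Then $\gamma<1$. Put $\bar\gamma=\sqrt{1-\gamma^2}$ and $f(x)=\gamma|x^{(1)}|+\bar\gamma|x^{(2)}|$. For $q\in(\rho,1)$ define

$$x_k=\Big(1+\frac{\gamma q^k}{1-q},\ \frac{\bar\gamma(-q)^k}{1+q}\Big),\qquad B=\frac{\gamma^2}{1-q}+\frac{\bar\gamma^2}{1+q},\qquad U=\frac{q(1-q)B}{q-\rho}.$$

We have $g_k=(\gamma,(-1)^k\bar\gamma)$, $x_{k+1}=x_k-q^kg_k$ and $f_k=\gamma+Bq^k$. The values $J_k=f_{k+1}+Uq^k$ satisfy (6), and $J_k>f_k$.

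As $q\to1$, $U\to\gamma^2/(1-\rho)$. By (22) we can fix $q$ with $\sigma<U<1+2\sigma-2\gamma^2$. The first inequality shows that the step $q^k$ satisfies (5). The second gives

$$f(x_k-2q^kg_k)\ge f_{k+1}+(1-2\gamma^2)q^k>J_k-2\sigma q^k .$$

So the step $2q^k$ is rejected, and by convexity so is every longer step. Choose $\hat s_k\in[2,4]$ to be $q^k$ times a power of two. Then Algorithm 3.1 generates exactly this sequence.

Its limit is $(1,0)$, where the shortest subgradient has norm $\gamma$ and the longest has norm $1$. By (22), the constant in (21) cannot be lowered by more than the factor $\sqrt{3-2\rho}$, which tends to $1$ as $\rho\to1$.

The second example shows that Theorem 3.1 cannot be strengthened to finite length.

**Example 4.2**
Let $f(x)=(x^{(1)})^2+|x^{(2)}|$, $x_0^{(1)}\ne0$ and $\bar s<1/2$, with the parameters (16). Choose subgradients whose second component is $\pm1$. The level sets are bounded, so $x_k\to0$ by Theorem 3.1. Since $x_{k+1}^{(1)}=(1-2\alpha_k)x_k^{(1)}$, this forces $\sum\alpha_k=\infty$. As $t_k\ge\alpha_k$, the path has infinite length.

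## 5. Conclusions

On locally Lipschitz subanalytic functions, a truncated WYL method with the Zhang-Hager search needs neither regularization nor convexity. With clipped trial steps and slowly growing memory, bounded iterates converge to a Clarke stationary point. Under the hypotheses of Theorem 3.2 they do so at a nearly linear rate. With a constant weight $\rho<1$, the worst relative residual at the limit has order $\sqrt{1-\rho}$.

We prove no rate at other limit points, where slow growth of the memory may make convergence slow. We do not know whether the clipping and the upper bound on the memory in (15) are necessary. No numerical experiments are reported.

## REFERENCES

1. P.-A. Absil, R. Mahony and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM Journal on Optimization, vol. 16, pp. 531-547, 2005.
2. F.J. Aragón-Artacho, R. Campoy, P. Pérez-Aros and D. Torregrosa-Belén, *Nonmonotone subgradient methods based on a local descent lemma*, arXiv:2510.19341, 2025.
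3. A. Asl and M.L. Overton, *Analysis of the gradient method with an Armijo-Wolfe line search on a class of nonsmooth convex functions*, Optimization Methods and Software, vol. 35, pp. 223-242, 2020.
4. H. Attouch, J. Bolte and B.F. Svaiter, *Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods*, Mathematical Programming, vol. 137, pp. 91-129, 2013.
5. F. Bethke, A. Griewank and A. Walther, *A semismooth conjugate gradients method – theoretical analysis*, Optimization Methods and Software, 2024.
6. J. Bolte, A. Daniilidis and A. Lewis, *Tame functions are semismooth*, Mathematical Programming, vol. 117, pp. 5-19, 2009.
7. J. Bolte, A. Daniilidis, A. Lewis and M. Shiota, *Clarke subgradients of stratifiable functions*, SIAM Journal on Optimization, vol. 18, pp. 556-572, 2007.
8. J. Cheeger and A. Naber, *Lower bounds on Ricci curvature and quantitative behavior of singular sets*, Inventiones Mathematicae, vol. 191, pp. 321-339, 2013.
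9. E. Chzhen and S. Schechtman, *On convergence rates of subgradient descent on semialgebraic functions*, arXiv preprint, 2026.
10. F.H. Clarke, *Optimization and Nonsmooth Analysis*, New York, Wiley, 1983.
11. D. Davis, D. Drusvyatskiy, S. Kakade and J.D. Lee, *Stochastic subgradient method converges on tame functions*, Foundations of Computational Mathematics, vol. 20, pp. 119-154, 2020.
12. L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Mathematical Journal, vol. 84, pp. 497-540, 1996.
13. I. Ekeland, *On the variational principle*, Journal of Mathematical Analysis and Applications, vol. 47, pp. 324-353, 1974.
14. O.P. Ferreira, G.N. Grapiglia, E.M. Santos and J.C.O. Souza, *A subgradient method with non-monotone line search*, Computational Optimization and Applications, vol. 84, pp. 397-420, 2023.
15. Y. Hu, L. Liu and Y. Wang, *Wei-Yao-Liu conjugate gradient algorithm for nonsmooth convex optimization problems*, Statistics, Optimization & Information Computing, vol. 8, 2020.
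16. Jauny and G. Kumar, *A Wolfe-type spectral conjugate gradient method for nonsmooth convex optimization problems*, arXiv:2608.11689, 2026.
17. C. Kanzow, J. Krüger and L. Lehmann, *Projected subgradient methods for a class of nonsmooth and nonconvex optimization problems*, arXiv:2609.02517, 2026.
18. C. Kanzow and L. Lehmann, *Convergence of nonmonotone proximal gradient methods under the Kurdyka-Łojasiewicz property without a global Lipschitz assumption*, arXiv:2411.12376, 2024.
19. L. Lai and M. Song, *On the diameter of subgradient sequences in o-minimal structures*, arXiv preprint, 2025.
20. L. Lai and M. Song, *Convergence of difference inclusions via a diameter criterion*, arXiv preprint, 2026.
21. Z. Wei, S. Yao and L. Liu, *The convergence properties of some new conjugate gradient methods*, Applied Mathematics and Computation, vol. 183, pp. 1341-1350, 2006.
22. P. Wolfe, *A method of conjugate subgradients for minimizing nondifferentiable functions*, Mathematical Programming Study, vol. 3, pp. 145-173, 1975.
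23. G. Yuan, Z. Wei and G. Li, *A modified Polak-Ribière-Polyak conjugate gradient algorithm for nonsmooth convex programs*, Journal of Computational and Applied Mathematics, vol. 255, pp. 86-96, 2014.
24. H. Zhang and W.W. Hager, *A nonmonotone line search technique and its application to unconstrained optimization*, SIAM Journal on Optimization, vol. 14, pp. 1043-1056, 2004.
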